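# LEAST FAVORABLE MULTINOMIAL PRIORS UNDER PREDICTIVE RELATIVE ENTROPY REGRET

Claude

*Autonomous unpublished manuscript*

We study the prediction of $m$ further observations from a multinomial sample of size $n$ on $k$ cells, under relative entropy regret and with no restriction on the cell probabilities. For fixed $k$ and $n\to\infty$, the least favorable priors converge to the symmetric Dirichlet distribution with parameter $1+1/\sqrt6$, whatever the behavior of $m$. The minimax regret is determined to second order, with an error bound that is uniform in $2\le k\le n$ and $m\ge1$. For $m=1$ and $k/n\to0$, the next term has exact order $(k/n)^{2+1/\sqrt6}$, and its coefficient is given by a variational problem for Poisson mixtures. Unlike the second-order coefficient, this coefficient changes when $m$ is comparable with $n$.

**1. Introduction.** One established route to an objective prior is to ask which prior is least favorable under logarithmic loss. When an entire sample is to be predicted, this gives the reference prior of Bernardo [3], which is Jeffreys' prior in regular models [8]. Xie and Barron [18] treat the multinomial model together with its boundary. When $n$ observations are in hand and $m$ more are to be predicted, the criterion is that of Aitchison [1]. Akaike [2] considered it as a basis for choosing priors, and Komaki [12] calls its least favorable priors latent information priors. Sweeting, Datta and Ghosh [17] showed that a smooth prior affects this criterion only at second order, through a function that does not depend on $m$. Their Bernoulli example also shows that the boundary of the parameter space can overturn the conclusion suggested by that function.

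For the multinomial model with $k$ cells and $m=1$, the problem is to find the minimax rule of succession. Krichevskiy [14] showed that no rule which adds a fixed constant to every count attains the leading term $(k-1)/(2n)$. Braess, Forster, Sauer and Simon [6] for $k=2$, and Braess and Sauer [7] for general fixed $k$, attained it by giving small counts special treatment. Paninski [15] obtained bounds that allow $k$ to grow. These first-order results do not single out a prior. Komaki [13] found that the symmetric Dirichlet prior with parameter

$$a=1+1/\sqrt6$$

is minimax to second order when $k$ is fixed and the cell probabilities are kept far enough from zero that all expected counts diverge. The value of $a$, and the second-order coefficient for that restricted problem, are due to him. Near the boundary, however, the regret under this prior is too large even at first order.

In the present paper we solve the unrestricted problem. For $m=1$ and $k/n\to0$, the minimax regret over the closed simplex is

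$$(1.1)\qquad \frac{k-1}{2n}-\frac{6k^2a^2-12ka+6k-1}{12n^2}+\{\kappa+o(1)\}\,\frac{k\,\Gamma(ka)}{\Gamma(ka-a)}\;n^{-2-1/\sqrt6},$$

where $\kappa>3/4$ is an absolute constant. For fixed $k$, every sequence of least favorable priors converges to the Dirichlet $(a,\dots,a)$ distribution as $n\to\infty$, for arbitrary $m=m_n$.

The paper is arranged as follows. Section 2 gives definitions and explains how the question arises from [17]. Section 3 contains an exact expression for the regret and a lower bound. In Section 4 we construct a predictor that is minimax to second order on the whole simplex. Section 5 identifies the limits of least favorable priors and minimax predictors. The last term of (1.1) is obtained in Section 6, and Section 7 lists some open questions.

Three features of the results may be noted. First, the bounds of Section 4 hold for all $2\le k\le n$ and $m\ge1$ with absolute constants. Second, the prior selected by the criterion is neither Jeffreys' prior nor the uniform prior, even when $m$ is far larger than $n$. Third, the independence of $m$ found in [17] survives the boundary at second order but fails at the next order.

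**2. Predictive regret and two equalizer priors.** Let $\Theta$ be the closed simplex of probability vectors $\theta=(\theta_1,\dots,\theta_k)$. Given $\theta$, the observations are independent with distribution $\theta$. Let $X$ denote the first $n$ of them and $Y$ the next $m$. For a predictor $q(y|x)$, define the regret and the minimax regret by

$$d_{n,m}(\theta,q)=E^\theta\log\frac{p(Y|\theta)}{q(Y|X)},\qquad R_{n,m}=\inf_q\sup_{\theta\in\Theta}d_{n,m}(\theta,q).$$

A proper prior $\tau$, written in place of $q$, stands for its predictive distribution $p^\tau(y|x)$. As in [17], the posterior predictive regret is

$$d_{n,m}(\tau,q)=E^\tau\log\{p^\tau(Y|X)/q(Y|X)\}.$$

It satisfies

$$(2.1)\qquad \int d_{n,m}(\theta,q)\,d\tau(\theta)=I_{n,m}(\tau)+d_{n,m}(\tau,q),$$

where $I_{n,m}(\tau)$ is the conditional mutual information between $\theta$ and $Y$ given $X$.

The functional $I_{n,m}$ is concave and weakly continuous. The minimax theorem [16], applied to strictly positive predictors, gives $R_{n,m}=\max_\tau I_{n,m}(\tau)$. A maximizer is called *least favorable*. By concavity, there is one that is exchangeable in the cells.

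We omit the subscript $m$ when $m=1$. With sums over $n\le j<n+m$, the chain rule gives

$$(2.2)\qquad I_{n,m}(\tau)=\sum I_j(\tau),\qquad d_{n,m}(\tau,\tau')=\sum d_j(\tau,\tau'),\qquad R_{n,m}\le\sum R_j .$$

For motivation, take $k=2$, a beta $(\alpha,\alpha)$ prior and a fixed success probability $t\in(0,1)$. Adding the invariant (5.13) of [17] to the loss in Example 6.1 of that paper gives the second-order approximation

$$(2.3)\qquad \frac12\log\Big(1+\frac mn\Big)+\frac{m}{2n(n+m)}\Big\{\frac{(\alpha-1)^2-1/6}{t(1-t)}-(2\alpha-1)^2-\frac13\Big\}$$

to the regret. There are two equalizers, $\alpha=1\pm1/\sqrt6$, and the larger has the smaller regret. The loss relative to Jeffreys' prior studied in [17] also has two equalizers, $\alpha=1/2$ and $\alpha=3/2$. There the apparent advantage of the larger one cannot be realized by any modification at the boundary. We will show that for the regret itself it can. Formula (2.3) is not used in the proofs.

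Throughout, $2\le k\le n$, $\pi$ is the Dirichlet $(a,\dots,a)$ prior and

$$\gamma=1/\sqrt6,\quad a=1+\gamma,\quad A=ka,\quad b=A-a,\quad N=n+1,\quad h=k/n.$$

The positive constants $c,C$, and those implicit in $O$ and $\asymp$, are absolute unless we say otherwise. Let $\psi$ be the digamma function and $(x)_z$ the rising factorial, and put

$$B_n=\log(n+A)-\psi(N)-\frac{k(\gamma+1/2)}N,\qquad p_n=\frac{(b)_N}{(A)_N},\qquad \rho_n=\frac{kp_n}N .$$

Thus $p_n$ is the probability under $\pi$ that a given cell is empty after $N$ observations. Since $\Gamma(x+a)/\Gamma(x)\asymp x^a$ for $x\ge1$,

$$(2.4)\qquad p_n\asymp h^a,\qquad \rho_n\asymp h^{2+\gamma},\qquad\text{and}\qquad p_n\sim\frac{\Gamma(A)}{\Gamma(b)}\,n^{-a}\ \text{ as }h\to0 .$$

Let $B_{n,m}=\sum B_j$ and $\rho_{n,m}=\sum\rho_j$, over the same range as in (2.2). Expanding each $B_j$ with error $O(k^3/j^3)$, we find that

$$(2.5)\qquad B_{n,m}=\frac{k-1}2\log\Big(1+\frac mn\Big)-\frac{m\{\Lambda_k+O(k^2h)\}}{n(n+m)},\qquad \rho_{n,m}\asymp\frac{mk^2h^\gamma}{n(n+m)},$$

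where $\Lambda_k=\frac12(A-1)^2+\frac k4-\frac13$.

**3. An exact expression for the regret.** Let $X_i$ and $Z_i$ be the counts in cell $i$ after $n$ and $N$ observations, respectively. For numbers $0\le\varepsilon_z\le1$, consider the one-step predictor

$$(3.1)\qquad q^\varepsilon_i=\frac{X_i+a-\varepsilon_{X_i}}{n+A-\sum_l\varepsilon_{X_l}} .$$

The choice $\varepsilon\equiv0$ gives the Bayes predictor under $\pi$. Define $G_0\equiv\gamma+\frac12$ and

$$G_z(v)=\gamma+\tfrac12+z\{\psi(z)-\log(z+\gamma-v)\},\qquad z\ge1,$$

and write $u_z=G_z(0)$. Also let $s_n(0)=0$ and

$$s_n(t)=Nt\sum_{j\ge N}\frac{(1-t)^j}j=Nt\int_t^1\frac{(1-v)^n}v\,dv,\qquad 0<t\le1.$$

The next lemma uses a digamma identity familiar from entropy estimation [10]. The cells are separated by linearizing a logarithm, as in [15].

LEMMA 3.1. *For all $\theta\in\Theta$,*

$$(3.2)\qquad d_n(\theta,q^\varepsilon)\le B_n+\frac1N\sum_{i=1}^k\Big\{E^\theta G_{Z_i}(\varepsilon_{Z_i-1})-\frac N{n+A}E^\theta\varepsilon_{X_i}-s_n(\theta_i)\Big\}.$$

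*Equality holds when $\varepsilon\equiv0$; that is,*

$$(3.3)\qquad d_n(\theta,\pi)=B_n+\frac1N\sum_{i=1}^k\{E^\theta u_{Z_i}-s_n(\theta_i)\}.$$

PROOF. From $\psi(x+1)-\psi(1)=\int_0^1(1-v^x)(1-v)^{-1}dv$ we obtain

$$E^\theta\psi(X_i+1)-\psi(1)=\sum_{j=1}^n\frac{1-(1-\theta_i)^j}j .$$

Hence $\theta_i\log\theta_i=\theta_iE^\theta\psi(X_i+1)-\theta_i\psi(N)-s_n(\theta_i)/N$. Substitute this into

$$d_n(\theta,q^\varepsilon)=\sum_i\theta_i\{\log\theta_i-E^\theta\log(X_i+a-\varepsilon_{X_i})\}+E^\theta\log\Big(n+A-\sum_i\varepsilon_{X_i}\Big)$$

and use the binomial identity $N\theta_iE^\theta\varphi(X_i)=E^\theta\{Z_i\varphi(Z_i-1)\}$. The last logarithm is at most $\log(n+A)-\sum_i\varepsilon_{X_i}/(n+A)$, with equality when $\varepsilon\equiv0$. □

We record some estimates for the terms in (3.2). The standard bounds

$$(3.4)\qquad 0\le\psi(z)-\log z+\frac1{2z}+\frac1{12z^2}\le\frac1{120z^4}$$

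and the relation $\gamma^2/2=1/12$ give, for $z\ge1$ and $0\le v\le1$,

$$(3.5)\qquad \Big|G_z(v)-v+\frac{\gamma v-v^2/2}z\Big|\le\frac{C_1}{z^2},\qquad u_z\ge-\frac{\gamma^3}{3z^2},$$

where $C_1$ is an absolute constant. The second inequality uses $\log(1+y)\le y-y^2/2+y^3/3$. In particular, $|u_z|\le C(1+z)^{-2}$.

Next, $s_n(t)=(1-t)^NE\{N/(N+T)\}$, where $T$ is geometric on $\{0,1,\dots\}$ with mean $(1-t)/t$. Put $y=Nt/(1-t)$. Jensen's inequality and $(5-y)(1+y)\le9$ give

$$s_n(t)\ge(1-t)^N\frac y{1+y}\ge(1-t)^N\,\frac{5y-y^2}9 .$$

Therefore, by continuity at the endpoints, for all $\theta$,

$$(3.6)\qquad \frac59P^\theta(Z_i=1)-\frac{2N}{9n}P^\theta(Z_i=2)\le s_n(\theta_i)\le P^\theta(Z_i=0).$$

Finally, let $\omega_z=(a)_z/z!$. Then $\omega_z\asymp(1+z)^\gamma$, and $\omega_z\le az^\gamma$ for $z\ge1$. Under $\pi$ we have

$$(3.7)\qquad P^\pi(Z_1=z)=p_n\omega_z\prod_{l=0}^{z-1}\frac{N-l}{N-l+b-1}\le p_n\omega_z,\qquad 0\le z\le N .$$

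LEMMA 3.2. $I_n(\pi)\ge B_n+\rho_n/10$.

PROOF. By (3.3), $I_n(\pi)-B_n=(k/N)E^\pi\{u_{Z_1}-s_n(\theta_1)\}$. From (3.5) and (3.7),

$$(3.8)\qquad p_n^{-1}E^\pi u_{Z_1}\ge\gamma+\frac12-\frac{a\gamma^3}3\sum_{z\ge1}z^{\gamma-2}>0.82,$$

since the sum is at most $1+(1-\gamma)^{-1}$.

Put $g_j=(b)_j/(A)_j$. Then $E^\pi\{\theta_1(1-\theta_1)^j\}=ag_j/(A+j)$ and

$$\frac{g_j}{A+j}-\frac{g_{j+1}}{A+j+1}=\frac{(a+1)g_j}{(A+j)(A+j+1)} .$$

Since $N/j\le(A+N+1)/(A+j+1)$ for $j\ge N$, summation gives

$$E^\pi s_n(\theta_1)\le\frac a{a+1}\Big(1+\frac1{A+N}\Big)p_n<0.71\,p_n .$$

Together with (3.8), this proves the lemma. □

**4. The minimax regret to second order.** Theorem 4.1 shows that the lower bound just obtained is sharp up to the constant multiplying $\rho_n$. It also gives a stability inequality, on which Sections 5 and 6 depend.

THEOREM 4.1. *For all $2\le k\le n$ and $m\ge1$,*

$$(4.1)\qquad \tfrac1{10}\rho_{n,m}\le R_{n,m}-B_{n,m}\le C\rho_{n,m}.$$

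*In particular,*

$$R_{n,m}=\frac{k-1}2\log\Big(1+\frac mn\Big)-\frac{m}{n(n+m)}\{\Lambda_k+O(k^2h^\gamma)\}.$$

*Furthermore, every prior $\tau$ on $\Theta$ satisfies*

$$(4.2)\qquad I_{n,m}(\tau)+c\,d_{n,m}(\tau,\pi)\le B_{n,m}+C\rho_{n,m}.$$

We prove the upper bound with a predictor of the form (3.1). Let $z_0=\lceil100(C_1+1)\rceil$ and $z_1=\lfloor1/(100h)\rfloor$, and suppose that $h$ is small enough that $z_1>z_0$. Set

$$(4.3)\qquad \begin{aligned}&\varepsilon_0=a-0.48,\qquad \varepsilon_1=a-0.88,\qquad \varepsilon_z=a-\tfrac23\quad(2\le z\le z_0),\\ &\varepsilon_z=\varepsilon_{z-1}\Big(1-\frac{\gamma-0.52\,\varepsilon_{z-1}}z+2h\Big)\quad(z_0<z\le z_1),\\ &\varepsilon_z=\varepsilon_{z_1}\quad(z>z_1).\end{aligned}$$

The special treatment of the counts 0 and 1 follows the idea of [6, 7]. The new element is the long range of counts over which the added constant rises from $2/3$ toward $a$. Write

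$$V_n(\theta)=\frac1N\sum_iE^\theta(1+Z_i)^{-2}.$$

LEMMA 4.1. *There is an absolute constant $h_0>0$ such that, for $h\le h_0$, the choice* (4.3) *gives*

$$(4.4)\qquad d_n(\theta,q^\varepsilon)\le B_n+C\rho_n-cV_n(\theta)\qquad\text{for all }\theta\in\Theta .$$

PROOF. We first examine the recursion. We have $\gamma-0.52(a-\frac23)>0.02$, and $2h\le0.02/z$ for $z\le z_1$. By induction, $\varepsilon_z$ is positive and nonincreasing for $z\ge2$.

Since $\varepsilon_z\ge(1-\gamma/z)\varepsilon_{z-1}$ for $z>z_0$ and $2\gamma<1$, the sequence $z\varepsilon_z^2$ is nondecreasing for $z\ge z_0$. Hence

$$(4.5)\qquad z\varepsilon_{z-1}^2\ge z_0/2,\qquad z>z_0 .$$

In the other direction, summing logarithms in (4.3) and using $2hz_1\le0.02$ gives $\varepsilon_z\le Cz^{-0.02}$ for $z_0\le z\le z_1$. Thus $\sum_{z_0<z\le z_1}\varepsilon_{z-1}/z\le C$. Summing logarithms again now gives $\varepsilon_z\le Cz^{-\gamma}$ in this range, so that

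$$(4.6)\qquad \varepsilon_{z_1}\le Ch^\gamma .$$

The only increase in the sequence is from $\varepsilon_1$ to $\varepsilon_2$, and $P^\theta(X_i=1,Z_i=2)=2P^\theta(Z_i=2)/N$. Therefore

$$E^\theta\varepsilon_{X_i}\ge E^\theta\varepsilon_{Z_i}-2P^\theta(Z_i=2)/N.$$

Also $N/(n+A)\ge1-2h$. It follows from (3.2) and (3.6) that

$$(4.7)\qquad d_n(\theta,q^\varepsilon)\le B_n+\frac1N\sum_iE^\theta\big[W_{Z_i}+2h\varepsilon_{Z_i}+2h\mathbf 1\{Z_i=2\}\big],$$

where

$$W_z=G_z(\varepsilon_{z-1})-\varepsilon_z-\tfrac59\mathbf 1\{z=1\}+\tfrac29\mathbf 1\{z=2\}.$$

We bound the expression in square brackets over three ranges of counts.

For $z\le2$, direct evaluation gives $W_0=-0.02$ and

$$W_1=0.38+\psi(1)-\log0.48-\tfrac59<-0.018,$$

$$W_2=\tfrac7{18}+2\{\psi(2)-\log1.88\}<-0.028 .$$

For $3\le z\le z_0$, (3.4) gives

$$W_z=\tfrac16+z\{\psi(z)-\log(z-\tfrac13)\}\le-\frac1{36z}+\frac1{72z^2}+\frac1{120z^3}\le-\frac1{50z}.$$

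Since $z_0$ is an absolute constant, the bracket is at most $-c$ for all $z\le z_0$ when $h_0$ is small.

For $z_0<z\le z_1$, relations (3.5), (4.3) and (4.5) give

$$W_z+2h\varepsilon_z\le-\frac{0.02\,\varepsilon_{z-1}^2}z+\frac{C_1}{z^2}\le-\frac1{z^2}.$$

For $z>z_1$ we have $\varepsilon_{z-1}=\varepsilon_z\le2\gamma$ and $z^{-1}\le100h$. Thus, by (3.5) and (4.6),

$$W_z+2h\varepsilon_z\le C_1z^{-2}+Ch^a\le Ch^a-z^{-2}.$$

In every case the bracket is at most $Ch^a-c(1+z)^{-2}$. Since $kh^a/N\asymp\rho_n$, (4.4) follows from (4.7). □

PROOF OF THEOREM 4.1. By (3.3) and (3.5), there is an absolute constant $C_2$ with

$$(4.8)\qquad d_n(\theta,\pi)\le B_n+C_2V_n(\theta).$$

If $h_0<h\le1$, then $V_n\le h\le C\rho_n$, so (4.4) holds with $\varepsilon\equiv0$. A predictor satisfying (4.4) therefore exists for all $n\ge k$. This fact, Lemma 3.2 and (2.2) prove (4.1). The expansion then follows from (2.5).

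Integrating (4.4) and (4.8) and using (2.1), we obtain

$$I_n(\tau)\le B_n+C\rho_n-c\int V_n\,d\tau,\qquad I_n(\tau)+d_n(\tau,\pi)\le B_n+C_2\int V_n\,d\tau .$$

The convex combination that eliminates the integral is (4.2) for $m=1$. The general case follows from (2.2). □

**5. Least favorable priors and minimax predictors.** For a multi-index $r$, write $\theta^r=\prod\theta_i^{r_i}$ and $|r|=\sum r_i$. The following theorem covers least favorable priors, for which $\eta=0$, as well as priors that are only nearly least favorable.

THEOREM 5.1. *Let $2\le k\le n$, $m\ge1$ and $\eta\ge0$, and suppose that*

$$I_{n,m}(\tau)\ge R_{n,m}-\frac{\eta k^2m}{n(n+m)} .$$

(a) *For all $|r|\le n$,*

$$\Big|\int\theta^r\,d\tau-\int\theta^r\,d\pi\Big|\le C|r|(h^\gamma+\eta)^{1/2}.$$

*Hence, if $k$ is fixed, $n\to\infty$ and $\eta\to0$, then $\tau$ converges weakly to $\pi$, for arbitrary $m=m_n$.*

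(b) *Suppose that $\tau$ is exchangeable and that $k\to\infty$, $k/n\to0$ and $\eta\to0$. Then, for every fixed $l$, the variables $k\theta_1,\dots,k\theta_l$ converge in distribution under $\tau$ to independent gamma variables with shape $a$ and mean one.*

PROOF. By (4.1), (4.2) and (2.2), there is a sample size $j\ge n$ for which

$$(5.1)\qquad d_j(\tau,\pi)\le\delta^2(k/j)^2,$$

where $\delta=C(h^\gamma+\eta)^{1/2}$. The rest of the proof uses only (5.1). It is a quantitative form of the characterization of conjugate priors by linear posterior means [9].

Let $X_i$ now denote the counts after $j$ observations. Pinsker's inequality gives

$$(5.2)\qquad \sum_iE^\tau\big|(j+A)E^\tau(\theta_i|X)-X_i-a\big|\le4k\delta .$$

Put $\Delta_i=(j+A)\theta_i-X_i-a$. For any statistic $\varphi$ with values in $[0,1]$, (5.2) shows that $|E^\tau(\varphi\Delta_i)|\le4k\delta$. If $\tau$ is exchangeable, the bound improves to $4\delta$.

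(a) Take

$$\varphi=\frac{\prod_iX_i(X_i-1)\cdots(X_i-r_i+1)}{j(j-1)\cdots(j-|r|+1)} .$$

The multinomial factorial moments give

$$E^\theta(\varphi\Delta_i)=(A+|r|)\theta_i\theta^r-(a+r_i)\theta^r .$$

Therefore

$$\Big|\int\theta_i\theta^r\,d\tau-\frac{a+r_i}{A+|r|}\int\theta^r\,d\tau\Big|\le4\delta .$$

The moments of $\pi$ satisfy this recursion without error, and the coefficient is at most one. Induction on $|r|$ proves (a).

(b) Let $\xi=(k\theta_1,\dots,k\theta_l)$. Its components have mean one, so its laws are tight. For $t\in(0,\infty)^l$, take $\varphi=\prod_{i\le l}(1-kt_i/j)^{X_i}$, which eventually lies in $[0,1]$. For $i\le l$,

$$E^\theta(\varphi\Delta_i)=\Big(1-\frac{t\cdot\xi}j\Big)^{j-1}\Big[(a+t_i)\xi_i-a-(t\cdot\xi)\Big\{\frac{\xi_i}k+\frac{a(\xi_i-1)}j\Big\}\Big].$$

The difference between this and $e^{-t\cdot\xi}\{(a+t_i)\xi_i-a\}$ tends to zero uniformly in $\theta$. The Laplace transform $\Phi$ of any limit law therefore satisfies $(a+t_i)\,\partial\Phi/\partial t_i=-a\Phi$. Hence $\Phi(t)=\prod_i(1+t_i/a)^{-a}$. □

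The minimax predictor is determined to the corresponding order.

COROLLARY 5.1. *Let $2\le k\le n$ and $\eta\ge0$. If a one-step predictor satisfies $\sup_\theta d_n(\theta,q)\le R_n+\eta h^2$, then*

$$\frac1k\sum_iE^\pi\big|(n+A)q_i-X_i-a\big|\le C(h^\gamma+\eta)^{1/2}.$$

PROOF. By (2.1), Lemma 3.2 and (4.1), $d_n(\pi,q)\le C\rho_n+\eta h^2$. Now apply Pinsker's inequality. □

Thus, as $k/n\to0$, an exactly minimax rule adds $1+1/\sqrt6+o(1)$ to a typical count.

**6. The boundary term.** In this section limits are taken along arbitrary sequences with $h=k/n\to0$. For a prior $\tau$, let $\sigma_n^\tau$ be $p_n^{-1}$ times the distribution of $n\theta_1$. By (2.4), $\sigma_n^\pi$ converges vaguely to

$$\nu(d\lambda)=\lambda^{a-1}d\lambda/\Gamma(a).$$

For a measure $\sigma$ on $[0,\infty)$, put

$$f(z)=f_\sigma(z)=\frac1{\omega_z}\int\frac{e^{-\lambda}\lambda^z}{z!}\,d\sigma(\lambda),\qquad z=0,1,\dots,$$

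so that $f_\nu\equiv1$. Let $\mathcal S$ be the class of measures for which $f$ is finite and $f(z)\to1$ as $z\to\infty$. For such measures $f$ is positive, and

$$(6.1)\qquad \int e^{-v\lambda}\,d\sigma(\lambda)=\sum_z\omega_zf(z)(1-v)^z<\infty,\qquad 0<v\le1 .$$

Let $\ell(y,x)=y\log(y/x)-y+x$. This function is jointly convex and homogeneous of degree one, and

$$(\sqrt y-\sqrt x)^2\le\ell(y,x)\le(y-x)^2/x.$$

Let $s(\lambda)=\lambda\int_\lambda^\infty v^{-1}e^{-v}dv$, with $s(0)=0$, and note that $s(\lambda)\le e^{-\lambda}$. On $\mathcal S$ define

$$\mathcal G(\sigma)=\sum_{z\ge0}u_z\omega_zf(z)-\int s\,d\sigma,\qquad \mathcal E(\sigma)=\sum_{z\ge1}z\omega_z\,\ell\{f(z),f(z-1)\},$$

and

$$(6.2)\qquad J=\mathcal G-\mathcal E,\qquad \kappa=\sup_{\sigma\in\mathcal S}J(\sigma).$$

Quadratic analogues of $\mathcal E$ occur in Johnstone's study [11] of admissibility for a Poisson mean.

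THEOREM 6.1. *The supremum in* (6.2) *is attained at a unique measure $\sigma^*$, and $3/4<\kappa<\infty$. Suppose that $k/n\to0$.*

(a) *If $m/n\to0$, then $(R_{n,m}-B_{n,m})/\rho_{n,m}\to\kappa$. In particular,* (1.1) *holds.*

(b) *If $m=1$ and $\tau$ is exchangeable and least favorable, then $\sigma_n^\tau\to\sigma^*$ vaguely.*

(c) *If $\liminf m/n>0$, then $\limsup\,(R_{n,m}-B_{n,m})/\rho_{n,m}<\kappa$.*

The proof uses three lemmas. The first gives compactness and an upper bound, and the other two give the matching lower bound. In their proofs, constants may depend on the given sequence, measure or function.

LEMMA 6.1. *Suppose that $h\to0$, that the priors $\tau$ are exchangeable and that $d_n(\tau,\pi)/\rho_n$ is bounded. Then every subsequence has a further subsequence along which $\sigma_n^\tau$ converges vaguely to some $\sigma\in\mathcal S$, and*

$$(6.3)\qquad p_n^{-1}P^\tau(Z_1=z)\to\omega_zf_\sigma(z)\qquad\text{for every }z,$$

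$$(6.4)\qquad \frac{\int d_n(\theta,\pi)\,d\tau-B_n}{\rho_n}\to\mathcal G(\sigma),\qquad \liminf\frac{d_n(\tau,\pi)}{\rho_n}\ge\mathcal E(\sigma).$$

PROOF. Write $\hat\theta_i^\tau=E^\tau(\theta_i|X)$, so that

$$d_n(\tau,\pi)=kE^\tau\ell(\hat\theta_1^\tau,\hat\theta_1^\pi).$$

Let $f_n(z)=P^\tau(Z_1=z)/P^\pi(Z_1=z)$ and $w_z=(z+\gamma)/(n+A)$. On the event $X_1=z-1$ we have $\hat\theta_1^\pi=w_z$. Since the law of $X_1$ given $Z_1$ is free of $\theta$,

$$E^\tau(\hat\theta_1^\tau;X_1=z-1)=\frac zNP^\pi(Z_1=z)f_n(z),$$

$$E^\tau(\hat\theta_1^\pi;X_1=z-1)=\frac zNP^\pi(Z_1=z)\bar f_n(z),$$

where $\bar f_n(z)=(1-w_z)f_n(z-1)+w_zf_n(z)$. Jensen's inequality now gives

$$(6.5)\qquad \frac{d_n(\tau,\pi)}{\rho_n}\ge\sum_{z=1}^Nz\,\frac{P^\pi(Z_1=z)}{p_n}\,\ell\{f_n(z),\bar f_n(z)\}.$$

Let $z_2=\lfloor1/(2h)\rfloor$. For $1\le z\le z_2$, the product in (3.7) is at least $e^{-a}$. In this range also $w_z\le1/2$, which implies that

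$$\big|f_n(z)^{1/2}-\bar f_n(z)^{1/2}\big|\ge\tfrac14\big|f_n(z)^{1/2}-f_n(z-1)^{1/2}\big|.$$

Hence (6.5) bounds $\sum_{z=1}^{z_2}z^{1+\gamma}\{f_n(z)^{1/2}-f_n(z-1)^{1/2}\}^2$. By the Cauchy–Schwarz inequality,

$$(6.6)\qquad \big|f_n(z)^{1/2}-f_n(y)^{1/2}\big|\le C(1+y)^{-\gamma/2},\qquad 0\le y\le z\le z_2 .$$

Pass to a subsequence on which $k$ is constant or tends to infinity. Condition (5.1) holds with $j=n$ and $\delta\to0$. By the proof of Theorem 5.1, $k\theta_1$ has the same scaled beta or gamma limit under $\tau$ and under $\pi$. Also $hZ_1-k\theta_1\to0$ in probability under both priors. Therefore $P^\tau(Z_1\le z_2)$ and $P^\pi(Z_1\le z_2)$ have the same positive limit.

In other words, the $P^\pi$-average of $f_n$ over $[0,z_2]$ tends to one. By (6.6), $f_n$ is bounded on this range. Since $P^\pi(Z_1<y)\to0$ for fixed $y$, the average over $[y,z_2]$ also tends to one. Thus

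$$(6.7)\qquad \limsup\big|f_n(y)^{1/2}-1\big|\le C(1+y)^{-\gamma/2}.$$

Let $\beta_z(\lambda)$ be the binomial $(N,\lambda/n)$ probability of $z$. For every $z$, the integrals $\int\beta_z\,d\sigma_n^\tau=p_n^{-1}P^\tau(Z_1=z)$ are bounded. The case $z=0$ shows that $\sigma_n^\tau$ has a vague subsequential limit $\sigma$. For fixed $z$ and large $n$,

$$\beta_z(\lambda)\le2(z+1)\beta_{z+1}(\lambda)/\lambda,$$

so the tails of these integrals are uniformly small. This proves (6.3), and (6.7) then shows that $\sigma\in\mathcal S$. Fatou's lemma applied to (6.5) gives the second part of (6.4).

For the first part, use (3.3). We have $s_n(\lambda/n)\to s(\lambda)$ uniformly on compact sets, and $s_n(\lambda/n)\le\beta_0(\lambda)$ by (3.6). Hence $p_n^{-1}E^\tau s_n(\theta_1)\to\int s\,d\sigma$. In $p_n^{-1}E^\tau u_{Z_1}$, the terms with $z\le z_2$ are dominated by the summable sequence $C(1+z)^{\gamma-2}$. The remaining terms contribute $O(h^2/p_n)=o(1)$. □

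Let $\mathcal F$ be the class of positive, continuously differentiable functions on $[0,\infty)$ that equal one outside a compact set.

LEMMA 6.2. $\kappa=\sup_{F\in\mathcal F}J(F\nu)$.

PROOF. Let $\sigma\in\mathcal S$ have $\mathcal E(\sigma)<\infty$, and write $f=f_\sigma$. For $0<w<1$, define $T_w\sigma$ by

$$\int\varphi\,d(T_w\sigma)=w^a\int\varphi(w\lambda)e^{-(1-w)\lambda}\,d\sigma(\lambda).$$

Then $T_w\nu=e^{-(1/w-1)\lambda}\nu\le\nu$. Hence $\sigma'=T_w\sigma+\nu-T_w\nu$ is a positive measure, and

$$f_{\sigma'}(z)=1+w^{z+a}\{f(z)-1\}.$$

As $w\to1$, dominated convergence gives $\mathcal G(\sigma')\to\mathcal G(\sigma)$.

All values of $f$ and $f_{\sigma'}$ lie in a fixed compact subset of $(0,\infty)$, on which $\ell(y,x)\asymp(y-x)^2$. With $D_z=f(z)-f(z-1)$, we thus have $\sum z^{1+\gamma}D_z^2<\infty$ and

$$|f_{\sigma'}(z)-f_{\sigma'}(z-1)|\le|D_z|+|f(z-1)-1|/z .$$

Since $f\to1$, the Cauchy–Schwarz inequality gives

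$$\{f(z-1)-1\}^2\le Cz^{-\gamma/2}\sum_{y\ge z}y^{1+\gamma/2}D_y^2 .$$

It follows that $\sum z^{\gamma-1}\{f(z-1)-1\}^2\le C\sum y^{1+\gamma}D_y^2<\infty$. Dominated convergence therefore also gives $\mathcal E(\sigma')\to\mathcal E(\sigma)$.

It remains to approximate $\sigma'$ for fixed $w$. By (6.1), $e^{\eta\lambda}T_w\sigma$ is a finite measure for some $\eta>0$. Choose smooth, compactly supported functions $g_j\ge0$ with $e^{\eta\lambda}g_j\nu\to e^{\eta\lambda}T_w\sigma$ weakly. Choose also smooth, compactly supported functions $0\le\chi_j<1$ that tend pointwise to one. Then

$$F_j=g_j+1-\chi_je^{-(1/w-1)\lambda}\in\mathcal F .$$

We have $f_{F_j\nu}\to f_{\sigma'}$ pointwise and $\int sF_j\,d\nu\to\int s\,d\sigma'$. Moreover $\int e^{\eta\lambda}|F_j-1|\,d\nu$ is bounded, so that $|f_{F_j\nu}(z)-1|\le C(1+\eta)^{-z}$. Dominated convergence gives $J(F_j\nu)\to J(\sigma')$. □

LEMMA 6.3. *Let $F\in\mathcal F$, $h\to0$ and $n'/n\to1$. Let $\tau$ have density proportional to $\prod_iF(n'\theta_i)$ with respect to $\pi$. Then $\{I_n(\tau)-B_n\}/\rho_n\to J(F\nu)$.*

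PROOF. Suppose that $F=1$ on $[\lambda_0,\infty)$. Let $K$ be the number of cells with $n'\theta_i\le\lambda_0$, and put $\phi(\lambda)=\lambda F'(\lambda)/F(\lambda)$, which is bounded.

Under $\pi$, $\theta_1$ is independent of $\vartheta=(\theta_2,\dots,\theta_k)/(1-\theta_1)$. Since $\phi$ is bounded, the conditional density of $\theta_1$ given $\vartheta$ under $\tau$ is proportional to

$$(6.8)\qquad t^{a-1}F(n't)(1-t)^{\zeta(t,\vartheta)},\qquad\text{where }|\zeta(t,\vartheta)|\le Ck .$$

Comparing the intervals $[0,\lambda_0/n']$ and $[0,1/(2k)]$ gives $P^\tau(n'\theta_1\le\lambda_0)\le Ch^a$. Therefore

$$(6.9)\qquad E^\tau K\le Ckh^a,\qquad E^\tau K^2\le Ck^2h^a .$$

For a Dirichlet $(\alpha_1,\dots,\alpha_k)$ vector and a continuously differentiable function $H$,

$$E\Big\{\Big(\theta_i\sum_l\alpha_l-\alpha_i\Big)H\Big\}=E\Big\{\theta_i\Big(\partial_iH-\sum_l\theta_l\partial_lH\Big)\Big\}.$$

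This is immediate for monomials and extends by approximation. Taking $\alpha_l=X_l+a$ and $H=\prod_lF(n'\theta_l)$, we obtain

$$(n+A)(\hat\theta_i^\tau-\hat\theta_i^\pi)=E^\tau\Big\{\phi(n'\theta_i)-\theta_i\sum_l\phi(n'\theta_l)\Bigm|X\Big\}.$$

The right-hand side is at most $C+Ck\hat\theta_i^\tau$, so $\hat\theta_i^\tau\le C\hat\theta_i^\pi$ for small $h$. Using $\ell(y,x)\le(y-x)^2/x$ and $\{E^\tau(\theta_iK|X)\}^2\le\hat\theta_i^\tau E^\tau(\theta_iK^2|X)$, we deduce that

$$\ell(\hat\theta_i^\tau,\hat\theta_i^\pi)\le\frac{C\,P^\tau(n'\theta_i\le\lambda_0|X)}{n(X_i+1)}+\frac{C\,E^\tau(\theta_iK^2|X)}{n^2}.$$

By (6.9), for every $x_0\ge0$,

$$(6.10)\qquad \sum_iE^\tau\{\ell(\hat\theta_i^\tau,\hat\theta_i^\pi);X_i\ge x_0\}\le C\rho_n\Big(\frac1{1+x_0}+h\Big).$$

The case $x_0=0$ shows that Lemma 6.1 applies. The last factor in (6.8) tends to one uniformly when $nt$ is bounded, so every limit $\sigma$ is a multiple of $F\nu$. The multiple is one because $\sigma\in\mathcal S$.

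Write $f=f_{F\nu}$ and fix $x$. Given $X$ and $\vartheta$, with $X_1=x$, the density of $n\theta_1$ is proportional to

$$\lambda^{x+a-1}F(n'\lambda/n)(1-\lambda/n)^{n-x+O(k)} .$$

Hence $n\hat\theta_1^\tau\to(x+a)f(x+1)/f(x)$ uniformly on this event, while $n\hat\theta_1^\pi\to x+a$. Also (6.3) gives $P^\tau(X_1=x)/p_n\to\omega_xf(x)$. Since $(x+a)\omega_x=(x+1)\omega_{x+1}$, it follows that

$$\rho_n^{-1}kE^\tau\{\ell(\hat\theta_1^\tau,\hat\theta_1^\pi);X_1=x\}\to(x+1)\omega_{x+1}\,\ell\{f(x+1),f(x)\}.$$

With (6.10), this gives $d_n(\tau,\pi)/\rho_n\to\mathcal E(F\nu)$. The lemma follows from (2.1) and (6.4). □

PROOF OF THEOREM 6.1. Suppose that $m/n\to0$, and let $\tau$ have density proportional to $\prod_iF(n\theta_i)$ with respect to $\pi$. Lemma 6.3 applies along every sequence of sample sizes $j\in[n,n+m)$, and hence uniformly in such $j$. By (2.2) and Lemma 6.2,

$$(6.11)\qquad \liminf\,(R_{n,m}-B_{n,m})/\rho_{n,m}\ge\kappa .$$

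In particular, $\kappa<\infty$ by (4.1).

Now take $m=1$ and exchangeable least favorable priors $\tau$. By (4.1) and (4.2), $d_n(\tau,\pi)\le C\rho_n$. Along any subsequence furnished by Lemma 6.1, (2.1) and (6.4) give

$$\limsup\,(R_n-B_n)/\rho_n\le J(\sigma)\le\kappa .$$

In view of (6.11), this proves (a) for $m=1$ and shows that the supremum is attained. The sequence with $h\to0$ was arbitrary, so

$$(6.12)\qquad R_j\le B_j+\{\kappa+o(1)\}\rho_j\qquad\text{uniformly in }j\ge n .$$

Part (a) now follows from (2.2), and (1.1) follows from (2.4) and (2.5).

The functional $\mathcal G$ is affine and $\mathcal E$ is convex. If there are two maximizers, then equality holds in the log sum inequality for each term of $\mathcal E$ at their midpoint. They therefore have the same ratios $f(z)/f(z-1)$. As both functions $f$ tend to one, they coincide, and so do the measures, by (6.1).

Uniqueness, (4.2) and Lemma 6.1 give the following statement for exchangeable priors, which includes (b):

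$$(6.13)\qquad \{I_n(\tau)-B_n\}/\rho_n\to\kappa\quad\text{implies}\quad\sigma_n^\tau\to\sigma^* .$$

Next, $\int s\,d\nu=a/(a+1)$, so the estimate used in (3.8) gives $J(\nu)>0.23$. Adding an atom of size $y$ at zero to $\nu$ increases $J$ by

$$yu_0-a\,\ell(1,1+y)=a\log(1+y)-y/2 .$$

At $y=2a-1$ this exceeds $0.54$. Hence $\kappa>3/4$ and $\sigma^*\ne\nu$.

Finally, suppose that (c) fails. By (6.12) and (2.2), there is then a sequence with $m\ge tn$, for a fixed $t\in(0,1]$, along which the ratio tends to $\kappa$. Let $\tau$ be exchangeable and least favorable for $(n,m)$. The numbers $\{I_j(\tau)-B_j\}/\rho_j$, $n\le j<n+m$, are at most $\kappa+o(1)$, and their average with weights $\rho_j$ tends to $\kappa$.

By (2.4), each of the ranges $[n,n+tn/3]$ and $[n+2tn/3,n+tn)$ carries a fraction of the weight that is bounded away from zero. We can thus choose $j_1$ in the first range and $j_2$ in the second at which these numbers tend to $\kappa$. Along a subsequence, $j_2/j_1\to w>1$ and $p_{j_1}/p_{j_2}\to w^a$.

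By (6.13), both $\sigma_{j_1}^\tau$ and $\sigma_{j_2}^\tau$ converge to $\sigma^*$. They are rescalings of the same measure, so

$$\int\varphi(\lambda)\,d\sigma^*=w^a\int\varphi(w\lambda)\,d\sigma^*$$

for all nonnegative measurable $\varphi$. Consequently $v^a\int e^{-v\lambda}d\sigma^*$ is unchanged when $v$ is replaced by $v/w$. By (6.1) it tends to one as $v\to0$, so it is identically one. This means that $\sigma^*=\nu$, a contradiction. □

EXAMPLE 6.1. Bernoulli model. For $k=2$, formula (1.1) becomes

$$R_n=\frac1{2n}-\Big(\frac54+\frac2{\sqrt6}\Big)\frac1{n^2}+\Big\{\frac{2\kappa\,\Gamma(2a)}{\Gamma(a)}+o(1)\Big\}\,n^{-2-1/\sqrt6}.$$

Thus $R_n$ has no asymptotic expansion in rational powers of $n$ beyond the second term. The second coefficient is about $-2.07$. For comparison, the rule of [7] adds $3/4$ to all counts greater than one, and by (2.3) its corresponding coefficient at $t=1/2$ is $-0.75$.

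The least favorable priors converge to the beta $(a,a)$ distribution. The Bayes predictor under this limit has regret asymptotic to $a/n$ at $t=0$, so it is far from minimax. The modification (4.3) removes this defect and gives a maximum regret within $O(n^{-2-1/\sqrt6})$ of $R_n$.

**7. Discussion.** For the multinomial model with a fixed number of cells, minimax posterior predictive regret selects a single prior in large samples. That prior does not depend on the amount of prediction, and no truncation of the parameter space is needed to obtain it. There is no conflict with the minimaxity of Jeffreys' prior for the Bernoulli model in [17], where the regret under Jeffreys' prior is first subtracted.

Convergence of least favorable priors to the solution of a second-order problem is familiar from the bounded normal mean [4]. Here the second-order expansion is singular at the boundary, and the cells with small counts require a separate analysis. Their contribution is positive, and is of the order of $n^{-1}$ times the expected number of empty cells under $\pi$.

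Several questions remain. We have no closed form for $\kappa$, and the constants in (4.3) were chosen for ease of proof rather than for numerical performance. When $m/n$ has a positive limit, we have confined the third-order coefficient to $[1/10,\kappa)$ but have not shown that it converges. When $k$ is proportional to $n$, the error term in Theorem 4.1 is of the same order as the regret. Finally, the problem (6.2) involves only a Poisson count. It is therefore natural to expect the exponent $1/\sqrt6$ in other discrete models with a simple Poisson limit at the boundary, but we have not proved this.
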